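\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Stab}{\mathbb{S}}
\newcommand{\EEE}{\mathcal{E}}
\newcommand{\LLL}{\mathcal{L}}
\newcommand{\DDD}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rd}[1]{\lfloor#1\rfloor_\Gamma}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Subadditive Functions Are Noise Stable and Learnable\\ up to a Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every monotone subadditive set function lies within a factor of two of a
function that is noise stable under all product distributions. We use this to
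learn the class from random examples within a multiplicative factor $2+\gamma$,
on all but an $\eps$ fraction of any product distribution. The algorithm is
agnostic and runs in polynomial time for fixed $\gamma$ and $\eps$, whereas any
factor below $2$ requires $2^{\Omega(\sqrt n)}$ examples. Under the uniform
distribution, a second algorithm achieves the factor $4$ in time
$\tilde O(n)\cdot\poly(1/\eps)$. Earlier constant-factor learners covered only
subclasses, such as submodular functions, and either assumed a Lipschitz
condition or took time exponential in $1/\eps$.
\end{abstract}

\section{Introduction}
A function $f:2^{[n]}\to\RR_{\ge0}$ is \emph{subadditive} if
\[\forall S,T\subseteq[n]:\quad f(S\cup T)\le f(S)+f(T),\]
and \emph{monotone} if $f(S)\le f(T)$ whenever $S\subseteq T$. Monotone
subadditive functions model valuations without complements, and they form the
largest class in the hierarchy of Lehmann, Lehmann and Nisan \cite{LLN06}. The
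next class consists of the \emph{XOS} functions, which are maxima of functions
$S\mapsto w_0+\sum_{i\in S}w_i$ with non-negative coefficients. It in turn
contains all non-negative monotone submodular functions.

Cheraghchi, Klivans, Kothari and Lee \cite{CKKL12} proved that submodular
functions are noise stable, and hence learnable, under product distributions.
Later work reached XOS functions, but there is a simple obstacle to going
further. For \emph{any} monotone $\phi:2^{[n]}\to\{0,1\}$, the function $1+\phi$
is subadditive. Subadditive functions can therefore be noise sensitive and hard
to learn. This obstacle accounts for a multiplicative error of two, and we show
that no larger error is ever necessary.

\begin{definition}[Noise stability]
Let $\Pi$ be a product distribution on $2^{[n]}$. Draw $X\sim\Pi$, and form $Y$
by resampling each coordinate of $X$ independently with probability $1-\rho$.
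Then $\Stab_\rho(g)=\E[g(X)g(Y)]$.
\end{definition}

\begin{theorem}\label{thm:stability}
For every monotone subadditive $f$ there is a function $g$, with $g\le f\le 2g$
at every point, such that under every product distribution and for all
$\rho\in[0,1]$,
\[\Stab_\rho(g)\ge\rho\norm{g}_2^2
\qquad\text{and}\qquad
\sum_{S}2^{|S|}\hat g(S)^2\le 2\norm{g}_2^2.\]
\end{theorem}
\noindent N.B.: The first inequality is the bound that \cite{CKKL12} obtain for
submodular functions under the uniform distribution.

Our main results concern the PMAC model of Balcan and Harvey \cite{BH11}, which
asks for small \emph{multiplicative} error on almost all inputs.

\begin{definition}[PMAC learning]
A function $h$ is an \emph{$(\alpha,\eps)$-approximation} of $f$ if
\[\Pr_{X\sim\Pi}[h(X)\le f(X)\le\alpha h(X)]\ge1-\eps.\]
An algorithm \emph{learns a class within factor $\alpha$} if, given $\eps,\delta$
and random examples $(X,f(X))$ of any $f$ in the class, it outputs an
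$(\alpha,\eps)$-approximation with probability at least $1-\delta$.
\end{definition}
\noindent Throughout, $\eps,\gamma\in(0,1/2)$, and the stated bounds omit
factors of $\poly(\log(1/\delta))$.

\begin{theorem}\label{thm:two}
Let $L=\log(1/(\eps\gamma))$. Under an arbitrary unknown product distribution,
monotone subadditive functions are learnable within factor $2+\gamma$ in time
$n^{O(L)}$. XOS functions are learnable within factor $1+\gamma$ in time
$n^{O(L/\gamma)}$.
\end{theorem}
\noindent There is no assumption on the range of $f$, on its Lipschitz constant,
or on the marginals of $\Pi$. Theorem~\ref{thm:agnostic} is a stronger, agnostic
version.

The PMAC model also asks for a running time polynomial in $1/\eps$. A different
algorithm achieves this.

\begin{theorem}\label{thm:poly}
Monotone subadditive functions are learnable
\begin{enumerate}
\item[(a)] within factor $4$ under the uniform distribution, from
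$\poly(1/\eps)\log n$ examples and in time $\poly(1/\eps)\,n\log n$;
\item[(b)] within factor $O(1/p)$, with the same bounds, under product
distributions whose marginals are all at least a constant $p>0$ (the polynomial
depends on $p$);
\item[(c)] within factor $O(\log(1/\eps))$ under any product distribution, in
time $\poly(n,1/\eps)$.
\end{enumerate}
\end{theorem}

The factor $2$ is optimal, and no constant factor is possible in part (c). Both
lower bounds are information-theoretic, and hold even if the learner may also
make value queries.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] There is a constant $\eps>0$ for which learning monotone subadditive
functions within any factor $\alpha<2$ under the uniform distribution requires
$2^{\Omega(\sqrt n)}$ examples and queries.
\item[(b)] Fix an integer $c\ge1$. An algorithm that learns XOS functions within
a factor $\alpha(\eps)$ under all product distributions, using $O_\eps(n^c)$
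examples and queries, has $\alpha(\eps)=\Omega(\log^{1/(c+1)}(1/\eps))$.
\end{enumerate}
\end{theorem}
\noindent We do not determine whether the factor $4$ in
Theorem~\ref{thm:poly}(a) can be lowered to $2+\gamma$ while keeping the
polynomial dependence on $1/\eps$.

\subsection{Related Work}
Over arbitrary distributions, the best factor for subadditive and for XOS
functions is $\tilde\Theta(\sqrt n)$ \cite{BCIW12,BDF12}. We know of no earlier
polynomial-time learner with a better factor for general subadditive functions,
even under the uniform distribution. The relevant structural fact was that a
subadditive function concentrates when its values on singletons are small
compared with its median \cite{Tal95,Sch03}.

For product distributions, Balcan and Harvey \cite{BH11} learn monotone
$1$-Lipschitz submodular functions with minimum non-zero value $1$ within factor
$O(\log(1/\eps))$. Theorem~\ref{thm:poly}(c) gives this factor for all monotone
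subadditive functions. Feldman and Vondr\'ak \cite{FV16} learn non-negative
submodular functions, monotone or not, within factor $1+\gamma$ under the uniform
distribution in time $\tilde O(n^2)\cdot2^{\tilde O(1/(\eps\gamma)^2)}$. Their
work also treats XOS functions, again at a cost at least exponential in $1/\eps$.
The dependence on $1/\eps$ is quasi-polynomial in Theorem~\ref{thm:two} and
polynomial in Theorem~\ref{thm:poly}. Learning with \emph{additive} error is
studied for submodular, XOS and self-bounding functions in
\cite{CKKL12,FKV13,FV15,FV16,FKV17}. The example $1+\phi$ shows that those
guarantees cannot extend to subadditive functions.

\section{Preliminaries}
We assume $n\ge2$ and count arithmetic and rounding operations on labels at unit
cost. We write $x_i\in\{0,1\}$ for the indicator of $i\in X$, and
$p_i=\Pr_{X\sim\Pi}[i\in X]$. Norms $\norm{\cdot}_2$ are taken with respect to
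$\Pi$, and $t_+=\max(t,0)$.

Let $D_iF(X)=F(X\cup\{i\})-F(X\setminus\{i\})$ and $D_S=\prod_{i\in S}D_i$. The
function $D_SF$ does not depend on the coordinates in $S$. The Fourier expansion
over $\Pi$ can be written as
\begin{equation}\label{eq:fourier}
F(X)=\sum_S\E[D_SF]\prod_{i\in S}(x_i-p_i),\qquad
\hat F(S)=\E[D_SF]\prod_{i\in S}\sqrt{p_i(1-p_i)}.
\end{equation}
We let $F^{\le d}$ be the sum of the terms with $|S|\le d$. The terms are
orthogonal, so $\norm{F}_2^2=\sum_S\hat F(S)^2$ and
$\Stab_\rho(F)=\sum_S\rho^{|S|}\hat F(S)^2$.

\begin{definition}[Thinning and local energy]
The random set $X_\kappa$ keeps each element of $X$ independently with
probability $\kappa$, and $R_\kappa F(X)=\E[F(X_\kappa)]$. For $\lambda>0$, the
\emph{local energy} of $F$ at $X$ is
\[\EEE_\lambda F(X)=\sum_{S\subseteq X}\lambda^{|S|}\,(D_SF(X))^2.\]
\end{definition}
\noindent N.B.: Neither notion refers to $\Pi$.

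\section{Subadditive Functions are Noise Stable up to a Factor of Two}
We begin with the mean of $f(X_{1/2})$, which is enough for
Theorem~\ref{thm:stability}. Multiplicative learning needs control of all scales
of $f$ at once, and for this Section~\ref{subsec:max} studies the whole
distribution of the thinned value.

\subsection{One Thinning}
\begin{lemma}\label{lem:half}
If $f$ is monotone and subadditive, then $R_{1/2}f\le f\le2R_{1/2}f$. Moreover,
for every $X$,
\begin{equation}\label{eq:robust}
\Pr[f(X)/\alpha\le f(X_\kappa)\le f(X)]\ge1/2
\end{equation}
with $(\kappa,\alpha)=(1/2,2)$. If $f$ is XOS, then \eqref{eq:robust} also holds
with $(\kappa,\alpha)=(1-\gamma/4,1+\gamma)$.
\end{lemma}
\begin{proof}
Monotonicity gives $f(X_\kappa)\le f(X)$. The sets $X_{1/2}$ and
$X\setminus X_{1/2}$ have the same distribution, and their values add up to at
least $f(X)$. This proves the claims for subadditive $f$. If $f$ is XOS, the
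affine function attaining the maximum at $X$ shows that
$\E[f(X)-f(X_\kappa)]\le(1-\kappa)f(X)$. By Markov's inequality, this
non-negative difference exceeds $\frac{\gamma}{1+\gamma}f(X)$ with probability at
most $(1+\gamma)/4\le1/2$.
\end{proof}

\begin{lemma}\label{lem:energy}
Let $F:2^{[n]}\to\RR$ be arbitrary.
\begin{enumerate}
\item[(a)] If $0<\kappa<1$ and $\lambda=(1-\kappa)/\kappa$, then
$\EEE_\lambda(R_\kappa F)=R_\kappa(F^2)$ at every point.
\item[(b)] For every product distribution $\Pi$ and every $\lambda>0$,
\[\sum_T(1+\lambda)^{|T|}\hat F(T)^2\le\E_{X\sim\Pi}[\EEE_\lambda F(X)].\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $D_SR_\kappa F(X)=\kappa^{|S|}\E[D_SF(X_\kappa)]$. Parseval's
identity for the product distribution of $X_\kappa$ gives
\[\E[F(X_\kappa)^2]
=\sum_{S\subseteq X}(\kappa(1-\kappa))^{|S|}\,\E[D_SF(X_\kappa)]^2
=\EEE_\lambda(R_\kappa F)(X).\]
(b) By Parseval's identity for $D_SF$, and because $D_SF(X)$ is independent of
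the event $S\subseteq X$,
\[\sum_{T\supseteq S}\hat F(T)^2=\E[(D_SF)^2]\prod_{i\in S}p_i(1-p_i)
\le\E[\mathbf 1_{S\subseteq X}\,(D_SF(X))^2].\]
Multiply by $\lambda^{|S|}$ and sum over $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Take $g=R_{1/2}f$. By the two lemmas, $g\le f\le2g$ and
$\EEE_1g=R_{1/2}(f^2)\le fg\le2g^2$. Hence
$\sum_S2^{|S|}\hat g(S)^2\le2\norm{g}_2^2$. If $\norm{g}_2>0$, draw $S$ with
probability $\hat g(S)^2/\norm{g}_2^2$. Jensen's inequality gives first
$\E|S|\le1$ and then $\E\rho^{|S|}\ge\rho$.
\end{proof}

\noindent\emph{Remark.} The sampling inequalities in Lemma~\ref{lem:half} are
standard; see Feige \cite{Fei09}. Comparing a function pointwise with a noisy
version of itself is the method of \cite{CKKL12}. Thinning is a directed noise
operator, and its smoothing effect has been used for sharp threshold theorems,
for instance by Lifshitz \cite{Lif20}.

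\subsection{The Maximum of Several Thinnings}\label{subsec:max}
Taking the largest of $r$ independent thinned values lowers the failure
probability in \eqref{eq:robust} to $2^{-r}$. We show that this raises the degree
by a factor of only about $r$. The tool is a product rule for the local energy.

\begin{lemma}\label{lem:product}
If $1/\nu=1/\lambda+1/\lambda'$, then
$\EEE_\nu(FG)(X)\le\EEE_\lambda F(X)\cdot\max_Y\EEE_{\lambda'}G(Y)$.
\end{lemma}
\begin{proof}
For $i\in X$ we have
$D_i(FG)(X)=F(X)D_iG(X)+D_iF(X)G(X\setminus\{i\})$. Applying this in each
coordinate of $S\subseteq X$ gives
\[D_S(FG)(X)=\sum_{T\subseteq S}D_TF(X)\,D_{S\setminus T}G(X\setminus T).\]
Since $\sum_{T\subseteq S}\lambda^{-|T|}(\lambda')^{-|S\setminus T|}=\nu^{-|S|}$,
the Cauchy--Schwarz inequality yields
\[\nu^{|S|}(D_S(FG)(X))^2\le\sum_{T\subseteq S}\lambda^{|T|}(D_TF(X))^2\,
(\lambda')^{|S\setminus T|}(D_{S\setminus T}G(X\setminus T))^2.\]
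Summed over $S\subseteq X$, the right side equals
$\sum_{T\subseteq X}\lambda^{|T|}(D_TF(X))^2\,\EEE_{\lambda'}G(X\setminus T)$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $\varphi:2^{[n]}\to\RR$ be arbitrary, let $r\ge2$, and let
$\lambda=(1-\kappa)/\kappa$. Let $P_a(X)$ be the probability that the maximum of
$r$ independent copies of $\varphi(X_\kappa)$ equals $a$. Under every product
distribution,
\[\sum_a\norm{P_a-P_a^{\le d}}_2^2\le r^2(1+\lambda/r)^{-d}.\]
\end{lemma}
\begin{proof}
Put $G_a=R_\kappa\mathbf 1_{\varphi=a}$, $B_a=R_\kappa\mathbf 1_{\varphi<a}$ and
$C_a=R_\kappa\mathbf 1_{\varphi\le a}$. Then
\[P_a=C_a^r-B_a^r=\sum_{s=0}^{r-1}G_a\,C_a^s\,B_a^{r-1-s}.\]
Lemma~\ref{lem:energy}(a) gives $\EEE_\lambda G_a=G_a$, and
$\EEE_\lambda B_a,\EEE_\lambda C_a\le1$. By repeated use of
Lemma~\ref{lem:product}, each of the $r$ summands has $\EEE_{\lambda/r}$ at most
$G_a$. The square root of the local energy at a point is a seminorm, so
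$\EEE_{\lambda/r}P_a\le r^2G_a$. As $\sum_aG_a=1$, Lemma~\ref{lem:energy}(b)
gives $\sum_a\sum_T(1+\lambda/r)^{|T|}\hat P_a(T)^2\le r^2$.
\end{proof}
\noindent N.B.: The bound does not depend on how many values $\varphi$ takes.

\section{Learning}
\subsection{The Optimal Factor}
We now allow arbitrary labels.

\begin{definition}[Agnostic PMAC learning]
Fix a constant $\beta\ge1$. Let $\DDD$ be a distribution on
$2^{[n]}\times\RR_{\ge0}$ whose first marginal is a product distribution. For a
class $\mathcal C$, put
\[\opt=\inf_{f\in\mathcal C}\Pr_{(X,y)\sim\DDD}\big[y\notin[f(X),\beta f(X)]\big].\]
A hypothesis $h$ has \emph{error $e$ at factor $\alpha$} if
$\Pr\big[y\notin[h(X),\alpha\beta h(X)]\big]\le e$.
\end{definition}

Theorem~\ref{thm:two} is the case $\beta=1$, $\opt=0$ of the next statement.

\begin{theorem}[Theorem~\ref{thm:two}, Agnostic Form]\label{thm:agnostic}
Let $L=\log(1/(\eps\gamma))$. For monotone subadditive functions, error
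$\frac32\opt+\eps$ at factor $2+\gamma$ can be achieved from random examples in
time $n^{O(L)}$, and error $\opt+\eps$ in time $n^{O(L^2)}$. For XOS functions
the same holds at factor $1+\gamma$, with both exponents divided by $\gamma$.
\end{theorem}
\begin{proof}
We use a vector-valued form of the $L_1$ polynomial regression of Kalai et al.\
\cite{KKMS08}. Take $(\kappa,\alpha)$ from Lemma~\ref{lem:half}, so that
$\lambda=(1-\kappa)/\kappa$ is $1$ for subadditive functions and lies in
$[\gamma/4,1]$ for XOS functions. Let $r\ge2$, $\eta=2^{-r}$ and $b=1+\gamma$.
We achieve error $(1+2\eta)\opt+O(\eps)$ at factor $\alpha b$ in time $n^{O(d)}$,
where
\[d=\Theta\Big(\frac r\lambda\log\frac r{\eps\gamma}\Big).\]
The theorem follows by taking $r=2$ or $r=\lceil\log_2(2/\eps)\rceil$ and
rescaling $\eps$ and $\gamma$.

Fix $f\in\mathcal C$ whose error is at most $\opt+\eps$, and call an example
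\emph{clean} if $f(X)\le y\le\beta f(X)$.

\medskip\noindent\emph{Candidate values.}
Let $\Gamma=\{0\}\cup\{b^j:j\in\mathbb Z\}$, and let $\rd{y}$ be the largest
element of $\Gamma$ that is at most $y$. The correct predictions in $\Gamma$ for
a label $y$ form the set
\[W(y)=\{a\in\Gamma:a\le y\le\alpha\beta b\,a\},\]
which has at most $K=2+\log_b(\alpha\beta)=O(1/\gamma)$ elements.

For non-empty $X$, the value $f(X)$ lies between $\max_{i\in X}f(\{i\})$ and $n$
times that number. So on clean examples $\rd{y}$ takes at most
$M=(n+1)(2+\log_b(n\beta))$ values. Draw $O((M/\eps)\log(M/\delta))$ examples,
and let $J$ be the union of the sets $W(\rd{y})$ over their labels. With
probability $1-\delta/3$, every value of $\rd{y}$ that carries clean mass at
least $\eps/M$ has appeared. Since $W(y)\subseteq W(\rd{y})$, the clean examples
with $W(y)\not\subseteq J$ then have total mass at most $\eps$.

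\medskip\noindent\emph{Regression.}
Let $\Delta=\{q\in\RR_{\ge0}^J:\sum_aq_a\le1\}$, and write
$q(W)=\sum_{a\in W\cap J}q_a$. For $v\in\RR^J$ define the loss
\[\ell(v,y)=\min_{q\in\Delta}\Big[\big(1-\eta-q(W(y))\big)_++2K\norm{v-q}_\infty\Big].\]
Let $N$ be the number of multilinear monomials of degree at most $d$. On a fresh
sample, minimize the average of $\ell(v(X),y)$ over tuples $v=(v_a)_{a\in J}$ of
polynomials of degree at most $d$ with coefficients in $[-2^dN,2^dN]$. This is a
linear program. Then round the coefficients to multiples of $\eps/(KN)$, which
changes each loss by at most $2\eps$.

To bound the optimum, apply Lemma~\ref{lem:max} to $\varphi=\rd{f}$ and consider
$v_a=P_a^{\le d}$. This choice is feasible by \eqref{eq:fourier}, because
$|D_SP_a|\le2^{|S|}$. In the definition of $\ell$ take $q=(P_a(X))_{a\in J}$. On
a clean example with $W(y)\subseteq J$, inequality \eqref{eq:robust} gives
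$q(W(y))\ge1-\eta$, so the first term vanishes. On any other example that term is
at most $1-\eta$. Also,
\[\E\norm{v(X)-q}_\infty\le\Big(\sum_a\norm{P_a-P_a^{\le d}}_2^2\Big)^{1/2}
\le r(1+\lambda/r)^{-d/2}\le\eps/K\]
by the choice of $d$. The expected loss of this tuple is thus at most
$(1-\eta)\opt+O(\eps)$, and its loss is always at most $n^{O(d)}$. By Hoeffding's
inequality, a sample of size $n^{O(d)}\log(1/\delta)$ ensures, with probability
$1-\delta/3$, that the rounded solution has average loss at most
$(1-\eta)\opt+O(\eps)$.

\medskip\noindent\emph{The hypothesis.}
Given $X$, let $q^*$ be a point of $\Delta$ nearest to $v(X)$ in $\ell_\infty$,
chosen by a fixed rule. Every $q\in\Delta$ satisfies
$\norm{q^*-q}_\infty\le2\norm{v(X)-q}_\infty$, and therefore
\begin{equation}\label{eq:surrogate}
\big(1-\eta-q^*(W(y))\big)_+\le\ell(v(X),y).
\end{equation}
Let $h_\theta(X)$ be the least $a\in J$ with $\sum_{a'\le a}q^*_{a'}\ge\theta$,
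or $0$ if there is none. The elements of $W(y)\cap J$ are consecutive in $J$. So
$h_\theta(X)\in W(y)$ for all $\theta$ in an interval $(s,1-t]$, where $s,t\ge0$
and $s+t=1-q^*(W(y))$. The part of $[\eta,1-\eta]$ outside this interval has
length at most $(s-\eta)_++(t-\eta)_+\le(s+t-\eta)_+$, which is the left side of
\eqref{eq:surrogate}.

Try $\lceil1/\eps\rceil$ equally spaced values of $\theta$ in $[\eta,1-\eta]$,
and output the $h_\theta$ that is best on the sample. By averaging, its empirical
error is at most
\[\frac{1-\eta}{1-2\eta}\,\opt+O(\eps)\le(1+2\eta)\opt+O(\eps).\]
Once $J$ is fixed, the hypothesis is specified by $|J|\,n^{O(d)}$ bits. For a
sample of size $|J|\,n^{O(d)}\log(1/\delta)$, Hoeffding's inequality and a union
bound show that, with probability $1-\delta/3$, its true error exceeds its
empirical error by at most $\eps$.
\end{proof}

\subsection{Covering by Sets of Low Value}\label{subsec:cover}
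The proof of Theorem~\ref{thm:poly} rests on the family $A=\{X:f(X)\le a\}$,
where $a$ is a low quantile of $f$. If $X$ is covered by three members of $A$ and
a remainder $Z\subseteq X$, then
\[f(Z)\le f(X)\le3a+f(Z).\]
We will show that $Z$ can be taken from a list of $\poly(1/\eps)$ sets, and that
the list can be computed from the marginals of $A$.

In this subsection $A$ is any family that is closed under taking subsets and has
$\Pi(A)\ge e^{-k}$, where $k>0$. Let $Y$ be drawn from $\Pi$ conditioned on $A$,
and define
\[\zeta_i=p_i-\Pr\big[i\in Y\mid Y\cap[i-1]\big],\qquad
\tau_i=\E\zeta_i=p_i-\Pr[i\in Y],\qquad v_i=\E\zeta_i^2.\]
Because $A$ is closed under subsets, $\zeta_i\ge0$ always. The relative entropy
of $Y$ with respect to $\Pi$ is $\ln(1/\Pi(A))$. The chain rule and Pinsker's
inequality therefore give
\begin{equation}\label{eq:pinsker}
\sum_i\tau_i^2\le\sum_iv_i\le k/2.
\end{equation}
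Inequality \eqref{eq:pinsker} does not use closure under subsets. Define the
\emph{cost} of a set by $c(Z)=\sum_{i\in Z}\ln(1/\tau_i)\in[0,\infty]$.

\begin{lemma}\label{lem:dominate}
Suppose a random process decides at step $i$ whether $i\in V$, and let $\pi_i$ be
the probability of this event given the first $i-1$ steps. The process can be
coupled with a uniformly random set $U\subseteq[n]$ so that
$\Pr[i\in V\setminus U]=\E(\pi_i-1/2)_+$ for every $i$.
\end{lemma}
\begin{proof}
Use a fresh coin after each step. If $\pi_i\ge1/2$, put $i$ in $U$ only when
$i\in V$, and then with probability $1/(2\pi_i)$. If $\pi_i<1/2$, put $i$ in $U$
whenever $i\in V$, and otherwise with probability $(1/2-\pi_i)/(1-\pi_i)$. Given
all earlier steps and coins, $i\in U$ has probability $1/2$, and
$i\in V\setminus U$ has probability $(\pi_i-1/2)_+$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:three}
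Let $\Pi$ be uniform. For all but an $e^{-k}$ fraction of the sets $X$, there are
$Y_1,Y_2,Y_3\in A$ with
\[c\big(X\setminus(Y_1\cup Y_2\cup Y_3)\big)\le12k.\]
\end{lemma}
\begin{proof}
Let $X$ be uniform on an arbitrary family of measure at least $e^{-k}$, and let
$Y$ be uniform on $A$ and independent of $X$. We claim that $V=X\setminus Y$ can
be coupled with a uniformly random $U$ so that
\begin{equation}\label{eq:cheap}
\E\,c(V\setminus U)\le6k.
\end{equation}
Reveal $X$ and $Y$ one coordinate at a time. Write
$\Pr[i\in X\mid X\cap[i-1]]=1/2+\xi_i$ and $s_i=\E\xi_i^2$. As in
\eqref{eq:pinsker}, $\sum_is_i\le k/2$. In Lemma~\ref{lem:dominate} we have
$\pi_i=(1/2+\xi_i)(1/2+\zeta_i)$, so
\[\pi_i-1/2=2\xi_i\zeta_i-(1/2-\xi_i)(1/2-\zeta_i)\le2\xi_i\zeta_i.\]
If $\pi_i>1/2$, then $\xi_i,\zeta_i>0$, and the AM--GM inequality gives
$\xi_i+\zeta_i>\sqrt2-1>2/5$. Hence in all cases
\[(\pi_i-1/2)_+\le5\big(\xi_i^2\zeta_i+|\xi_i|\zeta_i^2\big).\]
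The variables $\xi_i$ and $\zeta_i$ are independent. Since $0\le\zeta_i\le1/2$,
both $\tau_i$ and $\sqrt{v_i}$ are at most $\sqrt{\tau_i/2}$. Therefore
\[\Pr[i\in V\setminus U]\le5\big(s_i\tau_i+\sqrt{s_i}\,v_i\big)
\le5\sqrt{\tau_i/2}\,\big(s_i+\sqrt{s_iv_i}\big)
\le6\sqrt{\tau_i}\,(s_i+v_i).\]
Elements with $\tau_i=0$ never lie in $V\setminus U$. For the others,
$\sqrt{\tau_i}\ln(1/\tau_i)\le1$. Summing over $i$ proves \eqref{eq:cheap}.

Now suppose the family $B$ of sets for which the conclusion fails has measure at
least $e^{-k}$. Apply the claim to $V=X\setminus Y_1$, with $X$ uniform on $B$.
Apply it again to $V'=([n]\setminus Y_2)\setminus Y_3$, with $Y_2$ uniform on
$A$. This produces two uniformly random sets $U$ and $U'$. Join the two
couplings by setting $U'=[n]\setminus U$ and sampling each one conditionally on
its uniform set. No element lies in both $U$ and $U'$, so
\[X\setminus(Y_1\cup Y_2\cup Y_3)=V\cap V'\subseteq(V\setminus U)\cup(V'\setminus U').\]
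This set has expected cost at most $12k$. Some outcome thus has cost at most
$12k$, contradicting $X\in B$.
\end{proof}

With more covering sets, the same idea handles biased distributions.

\begin{lemma}\label{lem:biased}
Suppose $p_i\ge p>0$ for all $i$, and let $s=\lceil2/p\rceil+1$. There are $2s$
members of $A$ whose union has a complement of cost at most $2s^2k/p^3$.
\end{lemma}
\begin{proof}
Let $V$ be the complement of the union of $s$ independent copies of $Y$. Then
$\pi_i=\prod_{j\le s}(1-p_i+\zeta_i^{(j)})$, where the $\zeta_i^{(j)}$ are
independent copies of $\zeta_i$. Since $(1-p/2)^{s-1}<1/2$, we can have
$\pi_i>1/2$ only if two of these copies are at least $p/2$. Bounding one event by
the first moment and the other by the second, Lemma~\ref{lem:dominate} gives
\[\Pr[i\in V\setminus U]\le\binom s2\cdot\frac{2\tau_i}p\cdot\frac{4v_i}{p^2}
\le\frac{4s^2}{p^3}\,\tau_iv_i.\]
By $\tau\ln(1/\tau)\le1/2$ and \eqref{eq:pinsker},
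$\E\,c(V\setminus U)\le s^2k/p^3$. Join two such couplings along complementary
uniform sets as before.
\end{proof}

\noindent\emph{Remark.} Covers with a remainder of \emph{cardinality} $O(k)$
follow from Frankl's bound on $3$-wise $t$-intersecting families \cite{Fra87}, or
from Talagrand's inequality below. Searching over all such remainders would take
time $n^{\Theta(k)}$, which is why we bound the cost instead. Coupling one
coordinate at a time under an entropy bound is Marton's method \cite{Mar86}.
Following two independent samples through their conditional probabilities is also
the basis of Gilmer's work on union-closed families \cite{Gil22}.

\begin{theorem}[{\cite[Theorem 3.1.1]{Tal95}}]\label{thm:talagrand}
Let $\Pi$ be a product distribution and let $\Pi(A)>0$. Let $m(X)$ be the
minimum, over $Y_1,Y_2\in A$, of the number of coordinates in which $X$ differs
from both $Y_1$ and $Y_2$. Then $\E\,2^{m(X)}\le\Pi(A)^{-2}$.
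\end{theorem}

\subsection{Learning in Time Polynomial in $1/\eps$}
\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $k=\ln(6/\eps)$. The algorithm has three steps. Each uses fresh examples and
fails with probability at most $\delta/3$.

\medskip\noindent\emph{Step 1: a low quantile.}
Let $a$ be the empirical $\eps/4$-quantile of $O(\eps^{-2}\log(1/\delta))$
labels. By the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical
distribution function is accurate to within $\eps/12$. So
$\Pr[f(X)<a]\le\eps/3$, and $A=\{X:f(X)\le a\}$ has measure at least
$\eps/6=e^{-k}$. By monotonicity, $A$ is closed under subsets.

\medskip\noindent\emph{Step 2: a list $\LLL$.}
For part (c), let $\LLL$ consist of the singletons. Otherwise put
$\theta=e^{-Ck}$, where $C=12$ for part (a) and $C=2s^2/p^3$ for part (b). The
label of an example tells us whether it lies in $A$. So
$\poly(1/\eps)\log(n/\delta)$ examples give estimates with
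$\tau_i\le\tilde\tau_i\le\min(1,\tau_i+\theta/2)$ for all $i$. Let
\[\LLL=\Big\{S\subseteq[n]:\prod_{i\in S}\tilde\tau_i\ge\theta\Big\}.\]
This list contains every set of cost at most $Ck$. If $i$ belongs to a member of
$\LLL$, then $\tilde\tau_i\ge\theta$, and hence $\tilde\tau_i\le2\tau_i$. By
\eqref{eq:pinsker},
\[\theta^2|\LLL|\le\sum_{S\in\LLL}\prod_{i\in S}4\tau_i^2
\le\prod_i(1+4\tau_i^2)\le e^{2k}.\]
Thus $|\LLL|\le(6/\eps)^{2C+2}$. The list is closed under subsets, so depth-first
search enumerates it after testing $O(n|\LLL|)$ sets.

\medskip\noindent\emph{Step 3: the hypothesis.}
Put $\eps'=\eps/(3|\LLL|)$ and draw $\lceil\ln(3|\LLL|/\delta)/\eps'\rceil$
examples. For $S\in\LLL$, let $u(S)$ be the smallest label of an example that
contains $S$, or $\infty$ if there is none. Output
\[h(X)=\max\big(\{a\}\cup\{u(S):S\in\LLL,\ S\subseteq X\}\big).\]
(An infinite value counts as an error below, and can be replaced by any number.)

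We first bound the probability that $h(X)>f(X)$. Fix $S\in\LLL$ with
$\Pr[S\subseteq X]\ge\eps'$, and let $t$ be the least value such that
$\Pr[S\subseteq X,\ f(X)\le t]\ge\eps'$. Except with probability
$\delta/(3|\LLL|)$, some example lies in this event, and then $u(S)\le t$. It
follows that $\Pr[S\subseteq X,\ f(X)<u(S)]<\eps'$. The same bound is trivial if
$\Pr[S\subseteq X]<\eps'$. Summing over $\LLL$ and using Step~1,
\[\Pr[h(X)>f(X)]\le2\eps/3.\]

For the other direction, monotonicity gives $f(S)\le u(S)\le h(X)$ whenever
$S\in\LLL$ and $S\subseteq X$. Also, every $Y\in A$ has $f(Y)\le a\le h(X)$. By
subadditivity, it remains to count how many sets of these two kinds are needed to
cover $X$.

In part (a), Lemma~\ref{lem:three} shows that four suffice for all but an
$\eps/6$ fraction of the sets $X$, so $f(X)\le4h(X)$ on those sets. In part (b),
let $Z$ be the uncovered set from Lemma~\ref{lem:biased}. Then $X\cap Z\in\LLL$,
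so $f(X)\le(2s+1)h(X)$ for every $X$. In part (c), Theorem~\ref{thm:talagrand}
and Markov's inequality give $m(X)\le3\log_2(6/\eps)$ except with probability
$\eps/6$. Such an $X$ is covered by two members of $A$ and at most $m(X)$ of its
own elements, so $f(X)\le(2+3\log_2(6/\eps))h(X)$. In each case the total error
probability is less than $\eps$.
\end{proof}

\section{Lower Bounds}
Both parts of Theorem~\ref{thm:lower} follow by counting hypotheses.

\begin{lemma}\label{lem:count}
Let $f$ be a random target with values in a fixed set of size $R$. Suppose every
fixed $h$ is an $(\alpha,\eps)$-approximation of $f$ with probability at most
$e^{-\Lambda}$. If a learner uses $q$ examples and value queries and succeeds
with probability at least $1/2$, then $q\ln R\ge\Lambda-\ln2$.
\end{lemma}
\begin{proof}
Fix the learner's coins and the unlabelled examples, which are independent of
$f$. The output is then determined by $q$ labels, so there are at most $R^q$
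possible outputs. The success probability is at most $R^qe^{-\Lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
We use Talagrand's random DNF \cite{Tal96}. Let $w=\lfloor\sqrt n\rfloor$, and
choose $2^w$ independent uniform $w$-element sets $T_j$. A constant fraction of
the sets $X$ satisfy $n/2\le|X|\le n/2+\sqrt n$. For such $X$ and large $n$,
\[e^{-3}2^{-w}\le\Pr[T_j\subseteq X]\le e^22^{-w},\]
so $X$ contains exactly one $T_j$ with constant probability. Let $U_j$ be the
family of sets that contain $T_j$ and no other term. We can fix the terms so that
$\sum_j\Pi(U_j)\ge c_0$ for an absolute constant $c_0>0$. The $U_j$ are disjoint
and $\Pi(U_j)\le2^{-w}$.

Activate each term independently with probability $1/2$. Put $f(\emptyset)=0$. For
non-empty $X$, put $f(X)=2$ if $X$ contains an active term, and $f(X)=1$
otherwise. This function is monotone and subadditive. Fix $h$. As $\alpha<2$, the
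interval $[h(X),\alpha h(X)]$ cannot contain both $1$ and $2$. The measure of the
errors of $h$ inside $U_j$ depends only on whether $T_j$ is active, and its mean
is at least $\Pi(U_j)/2$. By Hoeffding's inequality, the total error is at most
$\eps=c_0/4$ with probability at most $\exp(-c_0^2\,2^w/8)$. Apply
Lemma~\ref{lem:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $t=c+1$ and $m=\lfloor(\frac13\log_2(1/\eps))^{1/t}\rfloor$, with $\eps$
small enough that $m>t$. Put $M=\binom mt$, so that $M\ge m\ge3$ and
$\eps\le2^{-3M}$. We keep $\eps$ fixed, let $n$ grow, and show that any factor
$\alpha<m/(t-1)$ requires $\Omega_\eps(n^t/\log n)$ examples and queries.

Take $p_i=m/n$ for all $i$. Then
$\Pr[|X|=m]=\binom nm(m/n)^m(1-m/n)^{n-m}\ge e^{-m}$. Let $G$ be a random
$t$-uniform hypergraph on $[n]$ that contains each edge independently with
probability $1/2$. Call a set a clique if all its $t$-element subsets are edges,
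and define the XOS function
\[f(X)=\max_{Q\text{ a clique}}|X\cap Q|.\]
A given $m$-element set spans all possible edges with probability $2^{-M}$, and
then has value $m$. It spans no edge with the same probability, and then has
value $t-1$. A fixed $h$ is wrong in at least one of these two cases. So the
fraction of $m$-element sets on which $h$ is wrong has mean at least $2^{-M}$.

Changing one edge changes this fraction by at most $M/\binom nt$. By McDiarmid's
inequality, the fraction exceeds $2^{-M-1}$ except with probability
\[\exp\Big(-\frac{2^{-2M}}{2M^2}\binom nt\Big)=\exp(-\Omega_\eps(n^t)).\]
When it does, the error of $h$ under $\Pi$ exceeds
$e^{-m}2^{-M-1}\ge2^{-3M}\ge\eps$. Lemma~\ref{lem:count} with $R=n+1$ completes
the proof.
\end{proof}

\begin{thebibliography}{CKKL12}\small
\bibitem[BCIW12]{BCIW12} M.-F. Balcan, F. Constantin, S. Iwata and L. Wang.
Learning valuation functions. \emph{COLT}, 2012.
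\bibitem[BDF+12]{BDF12} A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg,
N. Nisan and T. Roughgarden. Sketching valuation functions. \emph{SODA}, 2012.
\bibitem[BH11]{BH11} M.-F. Balcan and N. Harvey. Learning submodular functions.
\emph{STOC}, 2011. Full version: arXiv:1008.2159.
\bibitem[CKKL12]{CKKL12} M. Cheraghchi, A. Klivans, P. Kothari and H. K. Lee.
Submodular functions are noise stable. \emph{SODA}, 2012.
\bibitem[Fei09]{Fei09} U. Feige. On maximizing welfare when utility functions are
subadditive. \emph{SIAM J. Comput.} 39, 2009.
\bibitem[FKV13]{FKV13} V. Feldman, P. Kothari and J. Vondr\'ak. Representation,
approximation and learning of submodular functions using low-rank decision trees.
\emph{COLT}, 2013.
\bibitem[FKV17]{FKV17} V. Feldman, P. Kothari and J. Vondr\'ak. Tight bounds on
$\ell_1$ approximation and learning of self-bounding functions. \emph{ALT}, 2017.
\bibitem[Fra87]{Fra87} P. Frankl. The shifting technique in extremal set theory.
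\emph{Surveys in Combinatorics}, 1987.
\bibitem[FV15]{FV15} V. Feldman and J. Vondr\'ak. Tight bounds on low-degree
spectral concentration of submodular and XOS functions. \emph{FOCS}, 2015.
\bibitem[FV16]{FV16} V. Feldman and J. Vondr\'ak. Optimal bounds on approximation
of submodular and XOS functions by juntas. \emph{SIAM J. Comput.} 45, 2016.
\bibitem[Gil22]{Gil22} J. Gilmer. A constant lower bound for the union-closed
sets conjecture. Preprint, 2022.
\bibitem[KKMS08]{KKMS08} A. Kalai, A. Klivans, Y. Mansour and R. Servedio.
Agnostically learning halfspaces. \emph{SIAM J. Comput.} 37, 2008.
\bibitem[Lif20]{Lif20} N. Lifshitz. Hypergraph removal lemmas via robust sharp
threshold theorems. \emph{Discrete Analysis}, 2020.
\bibitem[LLN06]{LLN06} B. Lehmann, D. Lehmann and N. Nisan. Combinatorial
auctions with decreasing marginal utilities. \emph{Games Econ. Behav.} 55, 2006.
\bibitem[Mar86]{Mar86} K. Marton. A simple proof of the blowing-up lemma.
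\emph{IEEE Trans. Inform. Theory} 32, 1986.
\bibitem[Sch03]{Sch03} G. Schechtman. Concentration, results and applications.
\emph{Handbook of the Geometry of Banach Spaces}, vol.~2, 2003.
\bibitem[Tal95]{Tal95} M. Talagrand. Concentration of measure and isoperimetric
inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81, 1995.
\bibitem[Tal96]{Tal96} M. Talagrand. How much are increasing sets positively
correlated? \emph{Combinatorica} 16, 1996.
\end{thebibliography}

\end{document}
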